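# Eliciting concave Von Neumann–Morgenstern utility in few rounds: the trade-off between rounds, prizes and response error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately an increasing, concave and Lipschitz Von Neumann–Morgenstern (VNM) utility function can be elicited from $K$ pairwise lottery comparisons. The comparisons are posed in $R$ rounds, and each involves at most $s$ prizes besides the worst and best outcomes. For every fixed $R$, every $s$, and Gumbel response errors of every scale $\sigma\in[0,1]$, we determine the minimax error in the Kolmogorov distance up to logarithmic factors, provided that the normalized Lipschitz modulus is at least 2. Without response error, the rate is $K^{-2+(2/3)^{R-2}}$ for one prize, $K^{-2+2^{1-R}}$ for two prizes, and $K^{-\min\{R,2\}}$ for three or more. At every $\sigma\in[0,1]$, two rounds of three-prize queries match fully sequential elicitation with arbitrary lotteries, up to logarithmic factors. With one or two prizes and $\sigma=0$, this takes order $\log\log K$ rounds. Given a bound on the error scale, the upper bounds also hold for i.i.d. errors of unknown distribution under two mild conditions.

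## 1 Introduction

The risk attitude of a decision-maker (DM) is commonly learned by asking her/him to choose between lotteries. The burden of such an interview depends on the number of queries, on how often the modeler must stop and redesign the questionnaire, and on the complexity of the lotteries. Convergence results for non-parametric utility elicitation mostly address the first of these.

One line of research treats the answers as error-free. The random utility split scheme of Armbruster and Delage [2] uses *standard gambles*, which compare a sure prize with a lottery on the worst and best outcomes. Their relative utility split scheme lets all three prizes vary. Chen, Liu and Xu [3] choose standard gambles sequentially and obtain a Kolmogorov error of order $(\log K)/K$ after $K$ queries. Wei, Liu and Xu [4] prove convergence for batches of orthogonal cuts, realized by lotteries with many outcomes.

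A second line allows response error. Chen and Liu [1] estimate a monotone, concave and Lipschitz VNM utility function by maximum likelihood estimation (MLE) under Gumbel errors. They bound the Kolmogorov error, propose a multi-round questionnaire, and raise non-parametric error distributions as a question for future work. They give no lower bound. For finite-dimensional comparison models, minimax lower bounds are given by Shah et al. [5] and Li and Xu [6].

The non-adaptive and fully sequential extremes are understood in neighboring models. With exact function values and derivatives, sequential approximation of a convex function has error $O(K^{-2})$ [7]. With noisy function values, Simchowitz et al. [8] give nearly matching instance-dependent bounds. Their worst-case exponents are $1/3$ for passive sampling and $2/5$ for sequential sampling. Schibler, Xue and Zhu [9] show that $K$ halfplane queries approximate a planar convex hull with area error of order $K^{-1/2}$ non-adaptively and, up to logarithms, $K^{-2}$ adaptively. Batched queries have been studied for bandits [10] and one-bit sensing [11], and Lau and Scarlett [12] trade the complexity of one-bit queries against their number in mean estimation. To our knowledge, the trade-off between rounds and prizes in utility elicitation has not been determined, even without response error.

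We determine this trade-off in the model of [1]. Our contributions are the following.

- We prove a lower bound for every number $R$ of rounds, every number $s$ of prizes other than the worst and best outcomes, and every Gumbel scale $\sigma\in[0,1]$. It covers all randomized questionnaires and all estimators.
- We construct questionnaires that attain the bound up to logarithmic factors for fixed $R$. They need a bound on the error scale but not the error distribution (Assumption 2), and the Lipschitz modulus enters only logarithmically.
- We find how many rounds are needed to match sequential elicitation. Two suffice when $s\ge3$, and a fourth prize never improves the exponent. When $s\le2$, more consistent DMs require more rounds.

For $\sigma=0$ and fixed $R$, the minimax error is $K^{-\gamma}$ up to logarithmic factors, with $\gamma$ as follows.

| | $R=1$ | $R=2$ | $R=3$ | general $R$ |
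|---|---|---|---|---|
| $s=1$ | $1/2$ | $1$ | $4/3$ | $2-(2/3)^{R-2}$ |
| $s=2$ | $1$ | $3/2$ | $7/4$ | $2-2^{1-R}$ |
| $s\ge3$ | $1$ | $2$ | $2$ | $\min\{R,2\}$ |

Section 2 sets up the model and defines the rate. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 discusses the consequences for questionnaire design, and Section 6 lists what remains open.

## 2 Multi-round questionnaire modeling with response error

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Utility functions, queries and responses

We rescale the outcomes to $[0,1]$, fix $L\ge2$, and consider the class of [1],
$$
\mathcal U_c:=\{u:[0,1]\to[0,1]\mid u\text{ is nondecreasing, concave and }L\text{-Lipschitz},\ u(0)=0,\ u(1)=1\}.
$$
The Kolmogorov distance between $u$ and $v$ is $\|u-v\|_\infty$.

A *query* is a pair $(W,Y)$ of finitely supported lotteries. We identify it with the difference $\mu$ of their laws, so that $\mu(u)=\mathbb E[u(W)]-\mathbb E[u(Y)]$. The queries are exactly the finitely supported signed measures with total mass zero and $\|\mu\|:=\sum_y|\mu(\{y\})|\le2$.

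**Definition 1.** A *free prize* of $\mu$ is a point $y\in(0,1)$ with $\mu(\{y\})\neq0$.

The DM chooses $W$ if and only if $\mu(u)+\zeta\ge0$, where the errors $\zeta$ are i.i.d. across queries. We call this a positive answer. Fix $\sigma\in[0,1]$.

**Assumption 1.** The error $\zeta$ is the difference of two independent $\mathrm{Gumbel}(0,\sigma)$ variables, so $\zeta/\sigma$ is standard logistic. If $\sigma=0$, then $\zeta=0$.

**Assumption 2.** The law of $\zeta$ is unknown, but $\mathbb E|\zeta|\le2\sigma$ and $\mathbb P(|\zeta|\le1/4)\ge1/10$.

**Remark 1.** (i) Gumbel errors of any scale $\sigma'\le\sigma$ satisfy Assumption 2, since $\mathbb E|\zeta|=2\sigma'\log2$ and $\mathbb P(|\zeta|\le1/4)\ge\tanh(1/8)$.

(ii) A standard gamble has one free prize. When $\sigma=0$, every informative query with one free prize is equivalent to a standard gamble. Comparing two lotteries that each pay one prize or nothing uses at most two free prizes.

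### 2.2 The minimax error and its rate

**Definition 2.** An *$(s,R,K)$-questionnaire* asks batches $B_1,\dots,B_R$ containing at most $K$ queries in total, each with at most $s\in\{1,2,\dots,\infty\}$ free prizes. The batch $B_r$ is a function of a random seed and the answers to earlier batches. The estimate $\hat u$ is a function of the seed and all answers. Under Assumption 1 with $\sigma$ known, let
$$
\mathcal E_{s,R}(K,\sigma):=\inf\ \sup_{u\in\mathcal U_c}\mathbb E\|\hat u-u\|_\infty,
$$
where the infimum is over all such questionnaires and estimates.

Put $\bar s:=\min\{s,3\}$ and define
$$
\Phi(H,h):=\frac{(h^2+\sigma)(H^{3-\bar s}h^{\bar s-1}+\sigma)}{h^5},\qquad
\Psi(H,\eta):=\frac{H(\eta+\sigma)}{\eta^3}\times\begin{cases}H^2+\sigma,&s=1,\\ \eta+\sigma,&s\ge2.\end{cases}
$$
Both functions are nondecreasing in $H$ and decrease strictly from $\infty$ to $0$ in the second argument. For real $K\ge4$ we can therefore define $h_0,h_1,\dots$ and the *rate* $\rho=\rho_{s,R}(K,\sigma)$ by
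$$
h_0=1,\qquad \Phi(h_{r-1},h_r)=K,\qquad \Psi(h_{R-1},\rho)=K. \tag{1}
$$
Informally, $\Phi(H,h)$ is the price of refining the resolved mesh from $H$ to $h$ in one round. Likewise, $\Psi(H,\eta)$ is the price of reaching uniform accuracy $\eta$ from mesh $H$ in the last round.

**Lemma 1.**

(a) We have $1/K\le h_r\le h_{r-1}$ and $K^{-2}\le\rho\le h_{R-1}^2$.

(b) For $0<\lambda\le1$, we have $\Phi(\lambda H,\lambda h)\ge\Phi(H,h)/\lambda$ and $\Psi(\lambda H,\lambda^2\eta)\ge\Psi(H,\eta)/\lambda$.

(c) For $1\le M\le K/4$, we have $\rho_{s,R}(K/M,\sigma)\le M^2\rho_{s,R}(K,\sigma)$.

(d) For $s\ge3$, up to absolute constant factors, $\rho$ equals $K^{-1}+(\sigma^2/K)^{1/3}$ if $R=1$, and $K^{-2}+(\sigma^2/K)^{2/5}$ if $R\ge2$.

*Proof.* Since $\Phi(1,1)\le4$, we have $h_1\le1$, and $h_r\le h_{r-1}$ follows by induction. Hence $K\ge\Phi(h_r,h_r)\ge1/h_r$. The identity $\Psi(h,h^2)=\Phi(h,h)$ gives $\rho\le h_{R-1}^2$, and then $K=\Psi(h_{R-1},\rho)\ge h_{R-1}/\rho$. This proves (a).

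Part (b) follows from $\lambda^2x+\sigma\ge\lambda^2(x+\sigma)$. By (b) with $\lambda=1/M$ and induction, dividing $K$ by $M$ multiplies each $h_r$ by at most $M$ and $\rho$ by at most $M^2$. This is (c).

For (d), if $R=1$ then $K\rho^3=(\rho+\sigma)^2$. If $R\ge2$, then $\rho=h^2$, where $Kh^5=(h^2+\sigma)^2$. ∎

## 3 Lower bounds on the elicitation error

Assumption 1 is in force in this section. We use standard facts about the Hellinger, total variation (TV) and Kullback–Leibler (KL) divergences [13]. The induction over rounds follows the general pattern of round elimination [14]. The step specific to lotteries is Lemma 3.

### 3.1 Information carried by a batch of answers

For $z\in\mathbb R$ and $a\ge0$, let
$$
G(z,a):=\int_{z-a}^{z+a}\frac{e^{-|x|/(2\sigma)}}{2\sigma}\,dx\quad(\sigma>0),\qquad G(z,a):=2\cdot\mathbb I(|z|\le a,\ a>0)\quad(\sigma=0).
$$

**Lemma 2.**

(a) If $|z-z'|\le a$, the laws $P,Q$ of the answers at utility differences $z,z'$ satisfy $\|\sqrt P-\sqrt Q\|_2\le G(z,a)$.

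(b) Let $z$ be uniform on an interval of length $A\ge0$. Suppose that $\bar a>0$, $\bar A\ge0$, $a\le\bar a$ and $A\bar a\ge\bar Aa$. Then
$$
\mathbb E\,G(z,a)^2\le\frac{21\,\bar a^2}{(\bar a+\sigma)(\bar A+\bar a+\sigma)}.
$$

*Proof.* Part (a) is clear for $\sigma=0$. For $\sigma>0$, let $F(x)=1/(1+e^{-x/\sigma})$. The curve $(\sqrt F,\sqrt{1-F})$ has speed $\sqrt{F(1-F)}/(2\sigma)\le e^{-|x|/(2\sigma)}/(2\sigma)$, which gives (a).

For (b), we may assume $a>0$. We have $G\le\min\{2,a/\sigma\}\le3a/(a+\sigma)$ and $\int G(z,a)\,dz=4a$. Thus $\mathbb EG\le7a/(A+a+\sigma)$, and
$$
\mathbb EG^2\le\frac{21a^2}{(a+\sigma)(A+a+\sigma)}.
$$
Replace $A$ by its lower bound $a\bar A/\bar a$. The resulting expression is nondecreasing in $a$. ∎

Let $P_u^r$ be the law of the seed and the first $r$ rounds under $u$. Squared Hellinger distance is subadditive over the independent answers in a batch, and Hellinger distance dominates TV. Coupling the rounds one at a time therefore gives
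$$
\mathrm{TV}(P_u^r,P_{u+f}^r)\le\sum_{q=1}^r\mathbb E_u\min\Big\{1,\Big(\sum_{\mu\in B_q}G\big(\mu(u),|\mu(f)|\big)^2\Big)^{1/2}\Big\}. \tag{2}
$$
We also use Le Cam's two-point bound: if $u,u+f\in\mathcal U_c$ and $\mathrm{TV}(P_u^R,P_{u+f}^R)\le1/2$, then the worst-case expected error is at least $\|f\|_\infty/4$.

### 3.2 A random utility function with nested perturbations

Let $1=t_0>t_1>\dots>t_{R-1}$ be powers of two with $t_r\le t_{r-1}/4$. The only *cell* of level 0 is $[0,1]$. The middle half of each cell of level $r-1$ is divided into cells of level $r$ and length $t_r$, called its *children*. There are $2^{-r}/t_r$ cells of level $r$.

Fix a $C^2$ function $\psi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and equals 1 on $[1/4,3/4]$. Let $g$ be concave on $[0,1]$ with $|g|,|g'|\le3$. Then $(\psi g)''\le\psi''g+2\psi'g'$ in the sense of distributions. Hence there is an absolute $c_1\in(0,1]$ with
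$$
c_1|(\psi g)'|\le1/2,\qquad c_1(\psi g)''\le1/2. \tag{3}
$$

Set $\alpha:=c_1/R$. For a cell $I=[y_I,y_I+t]$, write $x=(y-y_I)/t$ and define
$$
f_I(y):=\alpha t^2\psi(x)\big(\xi_I+\xi_I'x-k_I(x)\big).
$$
Here $k_I(x)=|x-\tau_I|$ if $I$ has level $R-1$, and $k_I=0$ otherwise. All parameters are independent, with $\xi_I,\xi_I'$ uniform on $[0,1]$ and $\tau_I$ uniform on $[3/8,5/8]$. Let
$$
u:=u_0+\sum_If_I,\qquad u_0(y):=\tfrac32y-\tfrac12y^2. \tag{4}
$$
For a cell $I$ of level $R-1$ and $0<w\le1/8$, put
$$
\phi_I(y):=-\alpha t^2(w-|x-\tau_I|)_+.
$$
Adding $\phi_I$ cuts off the tip of the kink, replacing $k_I$ by $\max\{k_I,w\}$.

By (3), each level changes the slope by at most $1/(2R)$ and adds at most $1/(2R)$ to the second derivative. Therefore $u$, $u-f_I$ and $u+\phi_I$ are concave with slopes in $[0,2]$, and all belong to $\mathcal U_c$.

Let $\mathcal F_I$ be the set of $|I|$-Lipschitz functions that vanish outside the interior of $I$, and let
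$$
a_I(\mu):=\sup_{f\in\mathcal F_I}|\mu(f)|\le|I|^2.
$$
Then $f_I,\phi_I\in\mathcal F_I$, and $\mathcal F_J\subseteq\mathcal F_I$ whenever $J\subseteq I$.

The next lemma shows that a query with at most two free prizes cannot examine a cell without being much more sensitive to its parent.

**Lemma 3.** Let $J$ be a child of $I$, with $|J|=t$ and $|I|=T$. Let $\mu$ have at most $s\le2$ free prizes. Denote by $A_1,A_2$ the coefficients of $\xi_I,\xi_I'$ in $\mu(f_I)$, and let $A=\max\{|A_1|,|A_2|\}$. Then
$$
a_J(\mu)\le\frac3\alpha\Big(\frac tT\Big)^{3-s}A.
$$

*Proof.* We may assume that $\mu$ has a free prize $y\in J$, of mass $p$. If it is the only free prize in $I$, then $|A_1|=\alpha T^2|p|$ and $a_J(\mu)\le t^2|p|$, which suffices.

Otherwise $s=2$, and there is a second free prize $y'\in I$, of mass $q$. Let $x,x'$ be the coordinates of $y,y'$ in $I$. Since $\psi(x)=1$,
$$
A_1=\alpha T^2\big(p+q\psi(x')\big),\qquad A_2=\alpha T^2\big(px+q\psi(x')x'\big).
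$$
Hence $\alpha T|p||y-y'|=|x'A_1-A_2|\le2A$. For $f\in\mathcal F_J$, write
$$
\mu(f)=p\big(f(y)-f(y')\big)+(p+q)f(y').
$$
The first term is at most $2At/(\alpha T)$ in absolute value. The second vanishes unless $y'\in J$. In that case $|p+q|=|A_1|/(\alpha T^2)$, so the term is at most $At^2/(\alpha T^2)$ in absolute value. ∎

### 3.3 Minimax lower bounds

We first treat arbitrary lotteries. Part (a) below is a standard packing argument; compare [8].

**Proposition 1.** For all $s$, $R$ and $K\ge4$:

(a) $\mathcal E_{s,R}(K,\sigma)\ge c\big(K^{-2}+(\sigma^2/K)^{2/5}\big)$;

(b) $\mathcal E_{s,1}(K,\sigma)\ge c\big(K^{-1}+(\sigma^2/K)^{1/3}\big)$.

*Proof.* (a) Let $g_i(y)=c_1n^{-2}\psi(ny-i)$ for $0\le i<n$. By (3), adding any subset of the $g_i$ to $u_0$ gives a member of $\mathcal U_c$. These $2^n$ functions have mutual distance $c_1n^{-2}$.

Take $n=K+1$. For each seed there are at most $2^K$ possible estimates. At least half of the functions are thus at distance at least $c_1n^{-2}/2$ from all of them. This gives the first term.

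For $\sigma>0$, take $n=\lceil(K/\sigma^2)^{1/5}\rceil$. The KL divergence between answers at differences $z,z'$ is at most $(z-z')^2/(8\sigma^2)$, and every query satisfies $\sum_i\mu(g_i)^2\le4n^{-4}$. By the chain rule, some $i$ has
$$
\mathrm{KL}(P_{u_0}^R\|P_{u_0+g_i}^R)\le K/(2\sigma^2n^5)\le1/2.
$$
Pinsker's inequality and the two-point bound give the second term.

(b) Use (4) with $R=1$ and $I=[0,1]$. The batch is independent of $u$.

First compare $u$ with $u+\beta\alpha\psi\in\mathcal U_c$, where $\beta=1/(84K)$. As $\xi_I$ varies, $\mu(u)$ is uniform on an interval of length $A=\alpha|\mu(\psi)|$, and the perturbation moves it by $\beta A$. Lemma 2 gives $\mathbb EG^2\le21\beta$. By (2) and Jensen's inequality, the expected TV distance is at most $1/2$.

Next, for $\sigma>0$, compare $u$ with $u+\phi_I$, where $w=(\sigma^2/K)^{1/3}/8$. Every $y$ satisfies $\mathbb E\phi_I(y)^2\le8w^3$, so $\mathbb E\mu(\phi_I)^2\le32w^3$ by Cauchy–Schwarz. Since $G(z,a)\le a/\sigma$, the expected TV distance is at most $1/4$.

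The two-point bound gives both terms. ∎

**Theorem 1.** Under Assumption 1, for all $s,R\ge1$, $K\ge4$, $L\ge2$ and $\sigma\in[0,1]$,
$$
\mathcal E_{s,R}(K,\sigma)\ge c^R\rho_{s,R}(K,\sigma).
$$

*Proof.* For $s\ge3$, combine Proposition 1 with Lemma 1(d). Let $s\le2$. We show in four steps that the first $r$ rounds reveal little about a typical cell of level $r$.

*Step 1: the scales.* Put $\delta=2^{-R-2}$ and $\lambda=c_2\alpha\delta^32^{-R}$, where $c_2\in(0,1]$ is a small absolute constant. For $1\le r<R$, let $t_r$ be the largest power of two not exceeding $\lambda4^{-r}h_r$. Then $t_r\le t_{r-1}/4$. Moreover, $t_{r-1}\ge\lambda4^{-r}h_{r-1}$ for $1\le r\le R$.

Let $\eta=(\lambda4^{-R})^2\rho$. By Lemma 1,
$$
\Phi(t_{r-1},t_r)\ge K/\lambda\quad(r<R),\qquad\Psi(t_{R-1},\eta)\ge K/\lambda,\qquad\eta\le t_{R-1}^2. \tag{5}
$$
Set $w=\eta/(8t_{R-1}^2)$.

Draw $u$ from (4). Independently, draw cells $I_0\supset\dots\supset I_{R-1}$, each a uniformly random child of the preceding one. Let $\phi=\phi_{I_{R-1}}$, so that $\|\phi\|_\infty=\alpha\eta/8$.

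Define $a_r(\mu)=a_{I_r}(\mu)$ for $r<R$, and $a_R(\mu)=|\mu(\phi)|$. With the answers generated by $u$, put
$$
X_r=\min\Big\{1,\Big(\sum_{\mu\in B_r}G(\mu(u),a_r(\mu))^2\Big)^{1/2}\Big\},\qquad S_r=\sum_{q=1}^r\mathbb EX_q,\qquad S_0=0.
$$
The sets $\mathcal F_{I_r}$ are nested, and $G$ is nondecreasing in $a$. Thus (2) yields
$$
\mathbb E\,\mathrm{TV}(P_u^r,P_{u-f_{I_r}}^r)\le S_r\quad(0\le r<R),\qquad\mathbb E\,\mathrm{TV}(P_u^R,P_{u+\phi}^R)\le S_R. \tag{6}
$$

*Step 2: removing the parent.* Fix $1\le r\le R$, and write $I=I_{r-1}$ and $T=t_{r-1}$. Let $N$ count the queries in $B_r$ that have a free prize in the interior of $I$. Only these queries contribute to $X_r$.

The cell $I$ is uniform on its level and independent of the interview, so $\mathbb EN\le2^RKT$. With $M=2^RKT/\delta$, Markov's inequality gives $\mathbb P(N>M)\le\delta$.

Given the parameters and the cells, $X_r\mathbb I(N\le M)$ is a $[0,1]$-valued function of the seed and the first $r-1$ rounds. Let $\widetilde{\mathbb E}$ denote expectation when those rounds are answered according to $u-f_I$, with the formula for $X_r$ unchanged. By (6),
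$$
\mathbb EX_r\le\delta+S_{r-1}+\widetilde{\mathbb E}\big[X_r\mathbb I(N\le M)\big]. \tag{7}
$$

Under $\widetilde{\mathbb E}$, condition on $I$, the seed, the first $r-1$ rounds, and the parameters of all cells other than $I$. This fixes $B_r$ and $N$. The parameters of $I$, and the child $I_r$ when $r<R$, retain their original independent laws.

*Step 3: one query.* Under this conditioning, we claim that each $\mu\in B_r$ satisfies
$$
\widetilde{\mathbb E}\,G(\mu(u),a_r(\mu))^2\le\frac{C\lambda}{\alpha TK}. \tag{8}
$$

Suppose that $r<R$, and let $t=t_r$. The interior of $I_r$ contains a free prize with probability at most $4t/T$. Given $I_r$, condition on whichever of $\xi_I,\xi_I'$ has the smaller coefficient in absolute value. Then $\mu(u)$ is uniform on an interval of length $A$, with $A$ as in Lemma 3. That lemma allows us to apply Lemma 2(b) with $\bar a=t^2$ and $\bar A=\alpha T^{3-s}t^{s-1}/3$. The left side of (8) is therefore at most
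$$
C\,\frac tT\cdot\frac{t^4}{\alpha(t^2+\sigma)(T^{3-s}t^{s-1}+\sigma)}=\frac C{\alpha T\,\Phi(T,t)}.
$$

Suppose that $r=R$. Over the choice of $\tau_I$, we have $\mu(\phi)\ne0$ with probability at most $16w=2\eta/T^2$. Condition on such a $\tau_I$ and on $\xi_I'$, and apply Lemma 2(b) with $\bar a=\eta$.

- If $s=2$, take $\bar A=0$.
- If $s=1$, the free prize lies in the middle half of $I$. If its mass is $p$, then $A=\alpha T^2|p|$ and $a_R(\mu)\le\eta|p|$. We may thus take $\bar A=\alpha T^2$.

In both cases the left side of (8) is at most $C/(\alpha T\,\Psi(T,\eta))$. Now (8) follows from (5).

*Step 4: conclusion.* By (8) and Jensen's inequality, the last term of (7) is at most $(C2^R\lambda/(\alpha\delta))^{1/2}$. This is at most $\delta$ if $c_2$ is small enough. Hence $S_r\le2S_{r-1}+2\delta$, and so $S_R\le2^{R+1}\delta=1/2$.

By (6), some realization satisfies $\mathrm{TV}(P_u^R,P_{u+\phi}^R)\le1/2$. The worst-case expected error is therefore at least $\alpha\eta/32\ge c^R\rho$. ∎

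## 4 Questionnaire design attaining the lower bound

Only Assumption 2 is used in this section.

### 4.1 Measuring a linear functional in one round

We count positive answers along a grid of thresholds, as in the classical Spearman–Kärber method of bioassay. Additional queries on the outcomes 0 and 1 calibrate the unknown error law.

**Lemma 4.** Let $\nu$ be a signed measure on at most $s$ points, with $\|\nu\|\le4$. Let $z_0\in\mathbb R$, $D>\eta>0$ and $\delta\in(0,1)$. There is a single batch of at most
$$
C\,\frac{(D+\sigma)(\eta+\sigma)}{\eta^2}\log\frac{2D}{\eta\delta}
$$
queries, each with at most $s$ free prizes, with the following property. If $|\nu(u)-z_0|\le D$, the answers determine $\nu(u)$ within $\eta$ with probability at least $1-\delta$.

*Proof.* Since $|\nu(u)|\le4$, we may assume $|z_0|\le4$ and $\eta<D\le8$. Divide $\nu,z_0,D,\eta$ by 200, and let $z=\nu(u)-z_0\in[-D,D]$. It suffices to attain accuracy $2\eta$.

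By adding atoms at 0 and 1 to $\nu$, we obtain a query with utility difference $z-\theta$ for any $|\theta|\le1/2$. Queries supported on $\{0,1\}$ realize every known difference in $[-1,1]$.

Let $\sigma'=\min\{4\sigma,1/4\}$. Assumption 2 and Markov's inequality give $\mathbb P(|\zeta|\le\sigma')\ge1/10$. Put $m=\lceil C(1+\sigma/\eta)\log(2D/(\eta\delta))\rceil$ and
$$
\mathcal X=\eta\mathbb Z\cap[-D-2\eta,D+2\eta],\qquad\Theta=\tfrac\eta m\mathbb Z\cap[-D-2\eta-\sigma',D+2\eta+\sigma'].
$$
Ask the difference $z-\theta$ once for each $\theta\in\Theta$, and let $N^*$ count the positive answers. Also ask each known difference in the set $\mathcal X-\Theta$ once. For $x\in\mathcal X$, let $N_x$ count the positive answers at the differences $x-\theta$, $\theta\in\Theta$. This uses at most $3|\Theta|$ queries, which is within the stated bound.

Each count is a sum of independent indicators. Taking $x=z$ in the case of $N^*$, its mean is
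$$
g(x)=\mathbb E\,\#\{\theta\in\Theta:\theta\le x+\zeta\}.
$$
Its variance is at most $\mathbb E\,\#\{\theta\in\Theta:|x-\theta|\le|\zeta|\}\le4\sigma m/\eta+1$. By Bernstein's inequality, a deviation of at least $m/20$ has probability at most $2\exp(-cm/(1+\sigma/\eta))$. Thus, with probability at least $1-\delta$, no count deviates that much.

For $x,x'\in[-D-2\eta,D+2\eta]$ with $x'\ge x+\eta$, the event $|\zeta|\le\sigma'$ gives $g(x')-g(x)\ge m/10$. Hence $N_x<N^*$ for $x\le z-\eta$, and $N_x>N^*$ for $x\ge z+\eta$. The largest $x\in\mathcal X$ with $N_x\le N^*$ is therefore within $2\eta$ of $z$. ∎

We call this a *measurement* with *radius* $D$ and *accuracy* $\eta$. No query is needed when $D\le\eta$. Omitting the factor $C\log(2D/(\eta\delta))$, we say that $n$ measurements of accuracy $\eta$, whose radii sum to $\Delta$, have *cost*
$$
(\Delta+n\sigma)(\eta+\sigma)/\eta^2. \tag{9}
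$$

### 4.2 The questionnaire and its error bound

Let $v:[0,1]\to[0,1]$ be nondecreasing, concave and 1-Lipschitz. Extend it with slope 1 to the left and slope 0 to the right.

For a power of two $t\le1$, let $\mathcal D_t$ be the partition of $[0,1]$ into intervals of length $t$. Write $p_I$ for the chord slope of $v$ on $I$, and $I^-,I^+$ for the left and right neighbors of $I$. By concavity and telescoping,
$$
p_{I^+}\le v'\le p_{I^-}\ \text{ on }I,\qquad\sum_{I\in\mathcal D_t}(p_{I^-}-p_{I^+})\le2. \tag{10}
$$
On any interval, $v$ differs from its chord by at most the length of the interval times the oscillation of $v'$.

The design for $s=1$ covers the graph of $v$ by boxes of equal area, an idea familiar from cap coverings of convex bodies [15]. The designs for $s\ge2$ use hierarchical differences of Faber–Schauder type.

**Proposition 2.** For real $K\ge4$, there is an $R$-round scheme of measurements on at most $\bar s$ points each, with accuracies at least $K^{-2}/8$, that has the following property. Suppose that every measurement whose assumed radius is valid succeeds. Then the total cost is at most $CRK\log^2K$, and $v$ is recovered within $C\rho\log K$.

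*Proof.* Round each $h_r$ up to a power of two, keeping the notation. Then
$$
\Phi(h_r,h_r)\le\Phi(h_{r-1},h_r)\le4K,\qquad\Psi(h_{R-1},\rho)\le8K,\qquad\rho\le h_{R-1}^2.
$$

*Step 1: one prize, rounds $1,\dots,R-1$.* After round $r$, with $h=h_r$, we maintain the following invariant. Let $k_*$ be the least $k$ with $4^kh\ge2$. For each $0\le k\le k_*$, the values of $v$ at the endpoints of $\mathcal D_{2^{-k}h}$ are known within $\eta_k:=2^kh^2$. This is trivial for $h_0=1$.

Assume the invariant for $H=h_{r-1}$. The chord slopes on $\mathcal D_H$ are then known within $2H$. By (10), on each $I\in\mathcal D_H$ the derivative lies in a known interval of length $\beta_I$, where $\sum_I\beta_I\le10$. Hence $v$ is known on $I$ within $H^2+H\beta_I$.

On the grid of mesh $2^{-k}h$, these radii sum to at most $C2^kH^2/h$. By (9), measuring this grid to accuracy $\eta_k$ costs at most
$$
C(H^2+\sigma)\frac{2^k}h\cdot\frac{\eta_k+\sigma}{\eta_k^2}\le C\Phi(H,h).
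$$
There are $O(\log K)$ values of $k$, so the round costs $O(K\log K)$.

*Step 2: one prize, last round.* Let $h=h_{R-1}$. The estimated chord slopes $\hat p$ on $\mathcal D_{2^{-k}h}$ have error at most $2\cdot4^kh$. Call $I\in\mathcal D_{2^{-k}h}$ *flat at depth $k$* if $\hat p_{I^-}-\hat p_{I^+}\le5\cdot4^kh$.

A non-flat interval has $p_{I^-}-p_{I^+}>4^kh$. By (10), there are fewer than $2/(4^kh)$ of them at depth $k$, and none at depth $k_*$. The maximal flat intervals therefore partition $[0,1]$, and at most $16/(4^kh)$ of them have depth $k$.

On such an interval $I$, the oscillation of $v'$ is at most $9\cdot4^kh=9\eta_k/|I|$. Thus $v$ is known on $I$ within $10\eta_k$. Divide $I$ into $\lceil\eta_k/\rho\rceil$ equal parts, measure $v$ at their endpoints to accuracy $\rho$, and interpolate linearly. The error is at most $10\rho$. Since $\eta_k\ge\rho$, the cost at depth $k$ is at most
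$$
\frac C{4^kh}\cdot\frac{\eta_k}\rho\cdot\frac{(\eta_k+\sigma)(\rho+\sigma)}{\rho^2}\le C\Psi(h,\rho).
$$
This settles $s=1$.

*Step 3: two or three prizes, last round.* For a dyadic interval $J=[a,b]$ with midpoint $m$, define
$$
d_J=v(m)-v(a)\quad(\bar s=2),\qquad d_J=2v(m)-v(a)-v(b)\quad(\bar s=3).
$$
Let $h=h_{R-1}$. Suppose that the first $R-1$ rounds have supplied:

1. bounds $\beta_I$ on the oscillation of $v'$ on each $I\in\mathcal D_h$, with $\sum_I\beta_I\le C$;
2. estimates of all $d_J$, with known radii that sum to at most $Ch$ over each $\mathcal D_t$;
3. the values $v(0)$ and $v(1)$ within $h$.

Call $J$ *active* if $|J|>h$, or if $J\subseteq I\in\mathcal D_h$ and $|J|\beta_I>\rho$. Parents of active intervals are active, and only $O(\log K)$ lengths occur. The number of active intervals of each length is at most
$$
\max\Big\{1/h,\ \sum_Ih\beta_I/\rho\Big\}\le Ch/\rho.
$$

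Measure $v(0)$, $v(1)$ and all active $d_J$ to accuracy $\rho$. By (9), the cost for each length, and for the two endpoints, is at most
$$
C(h+\sigma h/\rho)(\rho+\sigma)/\rho^2=C\Psi(h,\rho).
$$
Recover the midpoint values from coarse to fine. The error grows by at most $\rho$ per level. On each maximal inactive interval, $v$ is within $\rho$ of its chord. Linear interpolation thus has error $O(\rho\log K)$.

It remains to supply items 1–3. Item 3 is trivial when $R=1$. Otherwise we obtain it in round $R-1$, at cost $2(1+\sigma)(h+\sigma)/h^2\le4\Phi(h,h)$.

*Step 4: two prizes, rounds $1,\dots,R-1$.* After round $r$, we maintain that the increments of $v$ over $\mathcal D_{h_r}$ are known within $h_r^2$. This is trivial for $r=0$.

If the invariant holds at mesh $H$, then (10) confines $v'$ on each $I\in\mathcal D_H$ to a known interval of length $\beta_I$, where $\sum_I\beta_I\le6$. By integration, the increments over any non-overlapping intervals are known with radii summing to at most $6H$. Establishing the invariant at the next mesh $h$ therefore costs at most
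$$
(6H+\sigma/h)(h^2+\sigma)/h^4\le6\Phi(H,h).
$$
The same bounds at mesh $h_{R-1}$ give items 1 and 2. This settles $s=2$. It also settles $s\ge3$ with $R=1$, where the rate is the same.

*Step 5: three prizes, first round.* Now $R\ge2$ and $h=h_{R-1}=h_1$. We obtain items 1 and 2 in a single round. For each power of two $t\in[h,1]$ and each $x\in t\mathbb Z\cap[0,1]$, put
$$
q_t(x)=2v(x)-v(x-t)-v(x+t).
$$
At $x=0$ and $x=1$, this is a difference of two values of $v$ on $[0,1]$, up to a known constant. By concavity and telescoping, $q_t(x)\ge0$ and $\sum_xq_t(x)=t$.

For every power of two $D\in[t^2,t]$, measure $q_t(x)$ as though $|q_t(x)|\le D$, with accuracy $\eta=Dh/(8t)$. Since $D\ge h^2$ and $\eta\ge h^2/8$, each measurement costs at most
$$
C\,\frac th\Big(1+\frac\sigma{h^2}\Big)^2=Ct\,\Phi(h,h).
$$
There are at most $2/t$ points $x$ and $O(\log^2K)$ pairs $(t,D)$. The total cost is $O(K\log^2K)$.

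Once all answers are collected, decode each $q_t(x)$ as follows. Start at $D=t$, and halve $D$ as long as $D>t^2$ and the estimate at $D$ is at most $3D/8$. Since $\eta\le D/8$, every radius visited is valid. At termination, either $D=t^2$ or $q_t(x)>D/4$. The final accuracy is therefore a known number, at most $(h/t)(q_t(x)+t^2)$. These accuracies sum over $x$ to at most $3h$. This gives item 2 for $|J|\ge2h$.

For $I\in\mathcal D_h$, let $h\beta_I$ be the sum of the resulting upper bounds on $q_h$ at the two endpoints of $I$. Then $\beta_I\ge p_{I^-}-p_{I^+}$ and $\sum_I\beta_I\le14$, which is item 1. Finally, $0\le d_J\le|J|\beta_I$ for $J\subseteq I$, which gives item 2 for $|J|\le h$. ∎

**Theorem 2.** Let $s,R\ge1$, $K\ge4$, $L\ge2$ and $\sigma\in[0,1]$. There is a deterministic $(\bar s,R,K)$-questionnaire, depending only on these parameters, such that for every error law satisfying Assumption 2,
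$$
\sup_{u\in\mathcal U_c}\mathbb E\|\hat u-u\|_\infty\le C(R\log L)^2(\log K)^7\rho_{s,R}(K,\sigma).
$$

*Proof.* Let $b=\lceil\log_2L\rceil$. Divide $[0,1]$ into the blocks $[0,2^{-b}]$ and $[2^{-i},2^{1-i}]$, $1\le i\le b$. Concavity gives $u'(y)\le\min\{L,1/y\}$. Hence $u$ is 1-Lipschitz on each block once that block is rescaled to $[0,1]$.

Put $M=C_1R\log L\,(\log K)^3$, with $C_1$ a large absolute constant. If $K/M<4$, the claim is trivial because $\rho\ge K^{-2}$. Otherwise run Proposition 2 with parameter $K/M$ on all blocks in parallel, using Lemma 4 with $\delta=K^{-3}$. Stop if more than $K$ queries would be needed, and clip the estimate to $[0,1]$.

At most $K$ measurements ask a query. With probability at least $1-K^{-2}$, all those with valid radii succeed. On this event the budget is respected by the choice of $C_1$, and the error is at most $C\rho_{s,R}(K/M,\sigma)\log K$. Lemma 1(c) bounds this by $CM^2\rho\log K$. The remaining event contributes at most $K^{-2}\le\rho$. ∎

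## 5 Interpretation and implications for questionnaire design

By Remark 1(i), Theorems 1 and 2 determine $\mathcal E_{s,R}$ up to logarithmic factors for fixed $R$. We keep $L\ge2$ fixed below.

**Two rounds and three prizes suffice.** By Lemma 1(d) and Theorem 2, two rounds of three-prize queries attain $K^{-2}+(\sigma^2/K)^{2/5}$ up to logarithmic factors. Proposition 1(a) shows that further rounds and prizes can improve only those factors. Three prizes can form a second difference, which cancels the unknown local level and slope. Lemma 3 rules out this cancellation with fewer prizes.

**Error-free responses.** With one or two prizes, each additional round improves the exponent.

**Corollary 1.** Let $\sigma=0$.

(a) We have $\rho_{1,R}=K^{-2+(2/3)^{R-2}}$, $\rho_{2,R}=K^{-2+2^{1-R}}$, and $\rho_{s,R}=K^{-\min\{R,2\}}$ for $s\ge3$.

(b) As $K\to\infty$, the least $R$ with $\mathcal E_{s,R}(K,0)\le K^{-2}(\log K)^8$ is $(1+o(1))\log_{3/2}\log K$ for $s=1$, and $(1+o(1))\log_2\log K$ for $s=2$. For $s\ge3$ it is eventually 2.

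*Proof.* For $s=1$, (1) reads $Kh_r^3=h_{r-1}^2$ and $K\rho^2=h_{R-1}^3$, so $h_r=K^{-1+(2/3)^r}$. For $s=2$, it reads $Kh_r^2=h_{r-1}$ and $K\rho=h_{R-1}$, so $h_r=K^{-1+2^{-r}}$. For $s\ge3$, we have $h_r=1/K$ for $r\ge1$. This gives (a), and also (b) for $s\ge3$.

Let $q=3/2$ if $s=1$, and $q=2$ if $s=2$. For $R=\lceil\log_q\log K\rceil+2$ we have $\rho\le eK^{-2}$, and Theorem 2 applies. If $R\le(1-\theta)\log_q\log K$ for a fixed $\theta>0$, Theorem 1 gives
$$
K^2\mathcal E_{s,R}(K,0)\ge(\log K)^{-C}\exp\big((\log K)^\theta\big),
$$
which eventually exceeds $(\log K)^8$. ∎

**The role of response error.** Larger errors lower the attainable accuracy, and fewer rounds are then needed to reach it.

**Corollary 2.** Fix $R\ge2$ and $\kappa\in[0,2]$, and let $\sigma=K^{-\kappa}$. The sequential rate $\mathcal E_{s,R}=K^{-(2+4\kappa)/5+o(1)}$ holds if and only if one of the following is true:

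- $s\ge3$;
- $s=2$ and $\kappa\le2-\tfrac53\,2^{2-R}$;
- $s=1$ and $\kappa\le2-2(2/3)^{R-2}$.

Otherwise the error is larger by a positive power of $K$.

*Proof.* The case $s\ge3$ follows from Lemma 1(d). Let $s\le2$. By (1), $h_r=K^{-x_r+o(1)}$, where $x_0=0$ and $x_r$ is the unique solution of
$$
5x_r=1+\min\{2x_r,\kappa\}+\min\{(3-s)x_{r-1}+(s-1)x_r,\ \kappa\}.
$$
Let $x_*=(1+2\kappa)/5$, so that $2x_*\ge\kappa$. Then $x_r\le x_*$, with equality exactly when $x_{r-1}\ge b$. Here $b=\kappa/2$ for $s=1$, and $b=(3\kappa-1)/5\le\kappa/2$ for $s=2$.

Similarly, $\rho=K^{-y+o(1)}$ for some $y$. Lemma 1(a) and (1) give
$$
2x_{R-1}\le y\le(1+x_{R-1}+2\kappa)/3.
$$
Thus $y\le2x_*$, with equality exactly when $x_{R-1}=x_*$, that is, when $x_{R-2}\ge b$.

Let $x_r^0$ be the exponents of $h_r$ at $\sigma=0$. Both sequences are nondecreasing, and their defining equations agree as long as the exponents are at most $\kappa/2$. By induction, $\min\{x_r,\kappa/2\}=\min\{x_r^0,\kappa/2\}$. The condition is therefore $x_{R-2}^0\ge b$. Substituting $x_r^0=1-(2/3)^r$ or $x_r^0=1-2^{-r}$ gives the claim. ∎

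For example, at $\sigma=1/K$ the sequential exponent takes exactly four rounds with one free prize, three rounds with two, and two rounds with three.

**Comparison with the MLE bound.** For a full-rank design with $N$ breakpoints and information matrix $\Sigma_D$, Corollary 2(a) of [1] bounds the error in $u/\sigma$. The bound is a mesh term plus a term of order $\sqrt{N/(K\lambda_{\min}(\Sigma_D))}$. Every design has $\operatorname{tr}\Sigma_D\le2$, so $\lambda_{\min}(\Sigma_D)\le2/(N-1)$. That bound is therefore at least of order $1/N+N/\sqrt K\ge K^{-1/4}$.

For fixed $\sigma\in(0,1]$ and any $s$, (1) gives the order $K^{-1/3}$ in one round and $K^{-2/5}$ in two or more. These agree with the passive and sequential exponents for noisy function values [8]. The hierarchy in $s$ and $R$ appears as $\sigma$ decreases.

## 6 Conclusion

We have determined, up to logarithmic factors for a fixed number of rounds, how the worst-case error in eliciting a concave VNM utility function depends on the queries, the rounds, the prizes per query and the error scale $\sigma\in[0,1]$. Replacing Gumbel errors by an unknown law satisfying Assumption 2 does not worsen the exponents.

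The logarithmic factors and the factor $c^R$ have not been optimized. Our estimates come from local measurements, and we have not shown that the constrained MLE of [1] attains the same rates on these questionnaires. The calibration in Lemma 4 also requires a common error law, so errors whose distribution depends on the lotteries remain to be studied.
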